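# Minimax-Optimal Primal-Dual Distributed Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the number of rounds needed to solve the saddle-point problem of distributed policy evaluation over a random network. Lee and Hu formulated the problem and gave an algorithm that reaches its $\varepsilon$-saddle set in $O(\varepsilon^{-2})$ rounds. We give a distributed algorithm that needs $O((q+N/\kappa)/\varepsilon)$ rounds, where $q$ is the number of features, $N$ is the number of agents, and $\kappa$ is the consensus weight in the Lagrangian. The constants depend on bounds for the data and the solution, and no lower bound on any eigenvalue is used. A lower bound for all estimators, including centralized ones, matches the dependence on $\varepsilon$, $q$, $N$, $\kappa$ and the confidence level. In particular, the exponent two cannot be improved when $\kappa=0$.

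## 1 Introduction

We study policy evaluation by $N$ agents with private rewards. In each round every agent observes one transition and exchanges a short message with its neighbors in a random graph. The agents want the value function of the average reward, approximated with $q$ linear features. They know neither the Markov decision process (MDP) nor the law of the graph.

Lee and Hu [1] wrote this task as a saddle-point problem and solved it by distributed gradient temporal-difference learning (DGTD), a network version of GTD [2]. Their main result [1, Proposition 6] gives duality gap $\varepsilon$, with probability $1-\delta$, after $O(\varepsilon^{-2}\ln(1/\delta))$ rounds. Their Lagrangian is neither strongly convex nor strongly concave, so the usual fast rates do not apply to it. We show that the optimal number of rounds is of order

$$
\mathcal T(\varepsilon,\delta):=\frac1\varepsilon\left(q_\varepsilon+N_\varepsilon+\frac{\ln(1/\delta)}{\kappa+\varepsilon}\right),\qquad
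q_\varepsilon:=\min\Big\{q,\frac1\varepsilon\Big\},\quad N_\varepsilon:=\min\Big\{\frac N\kappa,\frac1\varepsilon\Big\}. \tag{1}
$$

The obstacle to a fast rate is that the gap grows linearly with the residual of the constraint $B^T\theta=L\mu$ in some directions. Here $B$ is the TD matrix and $L$ is the mean Laplacian, and $T$ rounds determine them only to accuracy $T^{-1/2}$. We use the fact that $B$ acts on features while $L$ acts on agents. The two commute, so $\theta=L\nu$ and $\mu=B^T\nu$ satisfy the constraint for every $\nu$. When both products are replaced by sample averages, the residual lies in the range of $L$. The Lagrangian is curved there, and the sampling error enters the gap squared.

The contributions are the following.

1. We give an algorithm with $O(q)$-size messages that needs $O(\mathcal T+\varepsilon^{-1}\ln N)$ rounds, on-policy or off-policy. For on-policy data, the case analyzed in [1], a variant with $O(q)$ memory loses only a logarithmic factor.
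2. We bound the errors of the value parameter and of the consensus multiplier, for which [1] gives no rate. On-policy, the squared value error is $O(q/T)$ up to logarithms, with high probability, however ill-conditioned the features are.
3. We prove that $\Omega(\mathcal T)$ rounds are necessary. The two bounds agree up to constants when $\kappa\le1$ and $\ln N\le1/\varepsilon$.

The algorithm differs from DGTD, and Remark 1 shows that a change is needed. Remark 2 compares our constants with those of [1].

*Related works:* Rates of order $1/T$, up to logarithms, are known for other error criteria on fixed graphs. Ding et al. [3] bound the expected projected Bellman error using strong convexity, strong concavity and a spectral gap. Chen et al. [4] and Lim and Lee [5] bound the mean-square parameter error, and Liu and Olshevsky [6] obtain a linear speedup by averaging local solutions once. These results depend on the smallest eigenvalue of the feature covariance or of a related matrix, and none of them controls the gap of [1]. To our knowledge, the best previous bound for that gap is the $T^{-1/2}$ rate of [1], which rests on [7]. Fast mean-square rates without eigenvalue dependence were found for least squares by Bach and Moulines [8], and for single-agent on-policy TD(0) by Kobeissi and Berthier [9].

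Several of our tools are borrowed. The least-squares solver is a form of regularized least-squares TD [10, 11], and regularized norms are used as in [12]. The integrator is the consensus step of distributed dual averaging [13]. Gossip rates without a spectral gap appear in [14], and the telescoping of averaged iterates goes back to [15].

## 2 Preliminaries

### 2.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_H^2:=x^THx$ for $H\succeq0$. A *stacked vector* $x\in\mathbb R^{Nq}$ has one block $x_i\in\mathbb R^q$ per agent. It is a *consensus vector* if its blocks are equal. A $q\times q$ *feature matrix* $H$ acts on stacked vectors as $I_N\otimes H$, and an $N\times N$ *network matrix* $M$ acts as $M\otimes I_q$. Feature matrices commute with network matrices.

For a sequence $x(0),\dots,x(n)$, its *average* is $\frac1n\sum_{k<n}x(k)$. The letters $c,c'$ denote constants that depend only on the bound $K$ introduced below, and at most polynomially. We write $X\lesssim Y$ for $X\le cY$.

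### 2.2 Random communication network

In round $k$ the agents communicate over an undirected random graph with Laplacian $L(k)$. Agent $i$ obtains the block $(L(k)x)_i$ from one exchange with its neighbors. Put $L:=\mathbb E L(k)$.

**Assumption 1 (Mean connectivity).** The links that have positive probability form a connected graph.

The kernel of $L$ therefore consists of the consensus vectors.

### 2.3 Distributed reinforcement learning overview

Let $P^\pi$ be the transition matrix of the target policy and $\gamma\in(0,1)$ the discount factor. Let $d>0$ be the stationary distribution of the behavior policy, and $D:=\operatorname{diag}(d)$. The matrix $\Phi$ has rows $\phi(s)^T$ and full column rank.

In each round, agent $i$ observes a transition $(s,s')$ with $s\sim d$, a reward $\hat r_i$, and an importance ratio $\varrho$, which equals one on-policy. It forms

$$\phi_i:=\phi(s),\qquad \psi_i:=\varrho(\phi(s)-\gamma\phi(s')),\qquad r_i:=\varrho\hat r_i .$$

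The relevant means are

$$C:=\mathbb E\phi_i\phi_i^T=\Phi^TD\Phi,\qquad B:=\mathbb E\phi_i\psi_i^T=\Phi^TD(I-\gamma P^\pi)\Phi,\qquad b_i:=\mathbb E r_i\phi_i .$$

**Assumption 2.** The rounds, each consisting of a graph and $N$ samples, are independent and identically distributed. For a known $K\ge1$, almost surely $\|\phi_i\|\le1$, $\|\psi_i\|\le K$ and $L(k)\preceq KI$. Also $|r_i|\le\sigma_i$.

Dependence within a round is arbitrary. This covers both scenarios of [1], namely a common state and independent states. The condition on $L(k)$ holds if all degrees are at most $K/2$.

Assumption 2 gives $\operatorname{tr}C\le1$ and

$$\|B^Tx\|\le K\,\mathbb E|\phi_i^Tx|\le K\|x\|_C\qquad(x\in\mathbb R^q). \tag{2}$$

In statements about on-policy data we take $K\ge1/(1-\gamma)$. Since $s$ and $s'$ both have law $d$, the Cauchy–Schwarz inequality then gives

$$x^TBx\ge(1-\gamma)\|x\|_C^2\ge\|x\|_C^2/K. \tag{3}$$

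**Assumption 3.** The projected Bellman equation $Bw_{\rm TD}=\frac1N\sum_ib_i$ has a solution $w_{\rm TD}$.

By (3), this always holds on-policy. Off-policy, $B$ may be singular.

Throughout, $\varepsilon\in(0,1]$ and $\kappa\in[0,K]$. We put

$$C_\varepsilon:=C+\varepsilon I,\qquad L_\varepsilon:=\kappa L+\varepsilon I,\qquad \|x\|_*:=\|x\|_{C_\varepsilon^{-1}} .$$

Note that $\|x\|_*\le\|x\|/\sqrt\varepsilon$ and $\operatorname{tr}(C_\varepsilon^{-1}C)\le q_\varepsilon$.

## 3 Stochastic recursions without eigenvalue bounds

This section states the tools for the algorithm. Lemma 1 is quoted, and Lemmas 2–4 are proved in the Appendix.

**Lemma 1 (Concentration in Euclidean space).** Let $t>0$.

(a) (Bernstein form of [16, Theorem 3.4], with stopping.) Let $Z_1,\dots,Z_n$ be martingale differences with $\|Z_k\|\le M$, and let $V_n$ be the sum of their conditional second moments. Then for every $V>0$,
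$$\mathbb P\Big[\big\|\textstyle\sum_kZ_k\big\|>\sqrt{2Vt}+Mt,\ V_n\le V\Big]\le2e^{-t}.$$

(b) (Consequence of [17].) Let $\|X\|\le M$, $\mathbb E\|X\|^2\le V$, and $\mathbb E\langle u,X\rangle^2\le V_0$ for all unit vectors $u$. With probability at least $1-e^{-t}$, the mean of $n$ independent copies of $X$ differs from $\mathbb EX$ in norm by at most
$$2\sqrt{V/n}+\sqrt{2V_0t/n}+3Mt/n.$$

The *integrator* with stacked input $f$ is the recursion

$$z(0)=0,\qquad z(k+1)=z(k)+\eta\,\big(f-L(k)z(k)\big),\qquad \eta:=\frac1{n\sqrt\varepsilon}. \tag{4}$$

**Lemma 2 (Integrator).** Let $\ell\ge1$ and $n\ge K^2\ell/\varepsilon$, and let $H\succ0$ be a feature matrix. Suppose that $f=f_0+L\nu+e$, where $f_0$ is a consensus vector. Put $\Gamma:=\|\nu\|_H+\|e\|_H/\sqrt\varepsilon$. With probability at least $1-3e^{-\ell}$, the iterates and their average $\hat z$ satisfy

$$\max_{k\le n}\|z(k)-\eta kf_0\|_H\le5\Gamma,\qquad \|L\hat z-L\nu\|_H\le20\sqrt\varepsilon\,\Gamma .$$

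The recursion does not involve $H$, so the lemma applies in norms that the agents do not know.

The *gossip* recursion is

$$w(k+1)=w(k)-L(k)w(k)/K. \tag{5}$$

**Lemma 3 (Averaged gossip).** The average $\hat w$ of (5) satisfies $\|\hat w-f_0\|_H\le\|w(0)-f_0\|_H$ for every consensus vector $f_0$ and feature matrix $H\succeq0$. For $\ell\ge1$, with probability at least $1-3e^{-\ell}$,

$$\|L\hat w\|\le7K\ell\,\|w(0)\|/n .$$

Finally, an agent must solve $Ax=g$ from $n$ of its own samples, where $g\in\mathbb R^q$ is given and $A\in\{B,C\}$. Write $A=\mathbb E\phi\chi^T$, with $\chi=\psi$ or $\chi=\phi$ respectively. We use either of two solvers.

- **LS solver** ($O(q^2)$ memory). Form the sample means $\hat A$ and $\hat C$. Return the minimizer of $\|\hat Ax-g\|^2_{(\hat C+\varepsilon I)^{-1}}+\varepsilon\|x\|^2$.
- **TD solver** ($O(q)$ memory). With $\alpha:=1/(n\varepsilon)$ and a new sample at each step, return the average of
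$$x(0)=0,\qquad x(k+1)=x(k)+\alpha\big(g-\phi\chi^Tx(k)-\varepsilon x(k)\big).$$

**Lemma 4 (Local solvers).** Put $J(x):=\|Ax-g\|_*+\sqrt\varepsilon\|x\|$. Let $t\ge1$, and let $c$ be sufficiently large. For the LS solver, suppose that $n\ge c(q_\varepsilon+t)/\varepsilon$. For the TD solver, suppose that the data are on-policy and $n\ge c\,q_\varepsilon(t+\ln n)/\varepsilon$. Then, with probability at least $1-e^{-t}$, the output $\hat x$ satisfies $J(\hat x)\lesssim\min_xJ(x)$.

## 4 Saddle-point formulation and solution analysis

For stacked vectors $x=(\theta,v,\mu)$ and $w$, the Lagrangian of [1] is

$$\mathcal L(x,w):=\tfrac12\|\theta\|_C^2-\theta^Tb+\tfrac12\|v\|^2+w^T(B^T\theta-Lv-L\mu)-\tfrac\kappa2\|w\|_L^2 .$$

**Definition 1 (Gap and saddle set).** For $\rho>0$, let

$$G_\rho(\hat x,\hat w):=\sup_{\|x\|\le\rho,\ \|w\|\le\rho}\big[\mathcal L(\hat x,w)-\mathcal L(x,\hat w)\big].$$

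For compact convex sets $\mathcal X$ and $\mathcal W$, the saddle set $\mathcal H_\varepsilon$ of [1] consists of the points of $\mathcal X\times\mathcal W$ at which the same supremum, taken over $\mathcal X\times\mathcal W$, is at most $\varepsilon$.

Let $w^*$ be the consensus vector with blocks $w_{\rm TD}$, and let $\theta^*:=C^{-1}(b-Bw^*)$. The blocks of $\theta^*$ sum to zero by Assumption 3. Hence $\nu^*:=L^\dagger\theta^*$ and $\mu^*:=B^T\nu^*$ satisfy

$$b=Bw^*+C\theta^*,\qquad \theta^*=L\nu^*,\qquad B^T\theta^*=L\mu^*,\qquad Lw^*=0. \tag{6}$$

Put $x^*:=(\theta^*,0,\mu^*)$ and $\mathcal L^*:=\mathcal L(x^*,w^*)$. The scale of the problem is any number

$$R\ge\max\Big\{\|w^*\|,\ \|\nu^*\|,\ \big(\textstyle\sum_i\sigma_i^2\big)^{1/2}\Big\}.$$

Then $\|\theta^*\|,\|\mu^*\|\le KR$.

**Lemma 5.** For all $x$ and $w$,

$$
\begin{aligned}
\mathcal L(x,w)-\mathcal L^*={}&\tfrac12\|\theta-\theta^*\|_C^2+\tfrac12\|v\|^2-\tfrac\kappa2\|w-w^*\|_L^2\\
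&+(w-w^*)^T\big[B^T(\theta-\theta^*)-L(v+\mu-\mu^*)\big].
\end{aligned}\tag{7}
$$

In particular, $(x^*,w^*)$ is a saddle-point. Moreover, if $\hat v=0$ and $\rho\ge R$, then

$$G_\rho(\hat x,\hat w)\lesssim\|\hat\theta-\theta^*\|_C^2+\|B^T\hat\theta-L\hat\mu\|_{L_\varepsilon^{-1}}^2+\|B(\hat w-w^*)\|_*^2+(\rho+\|\hat w\|)\|L\hat w\|+\rho^2\varepsilon. \tag{8}$$

*Proof.* By (6), the gradient of the quadratic $\mathcal L$ vanishes at $(x^*,w^*)$, and (7) is its expansion there.

For (8), put $h:=B^T\hat\theta-L\hat\mu$. This is the bracket in (7) at $x=\hat x$. With $y=w-w^*$,

$$y^Th-\tfrac\kappa2\|y\|_L^2=y^Th-\tfrac12\|y\|_{L_\varepsilon}^2+\tfrac\varepsilon2\|y\|^2\le\tfrac12\|h\|_{L_\varepsilon^{-1}}^2+\tfrac\varepsilon2\|y\|^2 .$$

This bounds $\mathcal L(\hat x,w)-\mathcal L^*$. Completing the square in the same way with $C_\varepsilon$ gives

$$\mathcal L^*-\mathcal L(x,\hat w)\le\tfrac12\|B(\hat w-w^*)\|_*^2+\tfrac\varepsilon2\|\theta-\theta^*\|^2+\big(\|v+\mu-\mu^*\|+\tfrac\kappa2\|\hat w\|\big)\|L\hat w\| .$$

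Adding the two bounds proves (8). ∎

Thus three residuals must be of order $\sqrt\varepsilon$ in suitable norms, and $\|L\hat w\|$ must be of order $\varepsilon$. The next section achieves all four.

## 5 Staged primal-dual distributed TD algorithm

Each of the five stages below uses $n$ new rounds, so $T=5n$. A message contains at most $2q$ numbers. The agents need only $\varepsilon$, $n$ and $K$.

**Algorithm 1.**

1. Agent $i$ computes the sample mean $\hat b_i$ of $r_i\phi_i$.
2. Run the integrator (4) with input $\hat b$, and set $\tilde b:=\sqrt\varepsilon\,z(n)$.
3. Agent $i$ applies a local solver to $Bx=\tilde b_i$ and calls the result $w_i(0)$. It also applies the solver to $Cx=\hat b_i-\tilde b_i$ and calls the result $u_i$.
4. Run the gossip recursion (5) from $w(0)$, and let $\hat w$ be its average. In the same rounds, run the integrator with input $u$, and let $\hat\nu$ be its average.
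5. Let $\hat\theta$ be the sample mean of $L(k)\hat\nu$. Let $\hat\mu_i$ be the sample mean of $\psi_i\phi_i^T\hat\nu_i$.

**Output:** $\hat x:=(\hat\theta,0,\hat\mu)$ and $\hat w$.

**Proposition 1 (Finite-time convergence I).** Let Assumptions 1–3 hold, and let $\delta\in(0,1/2]$. There are constants $c,c'$, depending only on $K$, with the following property. Suppose that

$$n\ge c\left(\mathcal T(\varepsilon,\delta)+\frac{\ln N}\varepsilon\right). \tag{9}$$

If the TD solver is used, suppose also that the data are on-policy and $n\ge c\,q_\varepsilon\ln(nN/\delta)/\varepsilon$. Then, with probability at least $1-\delta$,

$$\|\hat x\|,\|\hat w\|\le c'R\qquad\text{and}\qquad G_\rho(\hat x,\hat w)\le c'\rho^2\varepsilon\quad\text{for all }\rho\ge R .$$

On this event $(\hat x,\hat w)\in\mathcal H_{c'\rho^2\varepsilon}$, whenever $\mathcal X$ and $\mathcal W$ contain the centered balls of radius $c'R$ and lie in those of radius $\rho$.

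*Proof.* Put $\ell:=\ln(16/\delta)$. Since $\kappa+\varepsilon\le2K$, condition (9) makes $n$ a large multiple of both

$$\frac{q_\varepsilon+\ell+\ln N}{\varepsilon}\qquad\text{and}\qquad\frac1\varepsilon\Big(N_\varepsilon+\frac{\ell}{\kappa+\varepsilon}\Big). \tag{10}$$

The second quantity is used only in the last step. Each stage is analyzed conditionally on the earlier ones. The failure probabilities below add up to at most $15e^{-\ell}<\delta$.

*Stage 1.* Apply Lemma 1(b) to the stacked vector with blocks $r_iC_\varepsilon^{-1/2}\phi_i$. We may take $M=R/\sqrt\varepsilon$ and $V=R^2q_\varepsilon$. For a unit stacked vector $y$, Minkowski's inequality bounds the second moment in direction $y$ by $(\sum_i\sigma_i\|y_i\|)^2\le R^2=:V_0$. Hence

$$\|\hat b-b\|_*\le R\sqrt\varepsilon .$$

*Stage 2.* By (6), $\hat b=Bw^*+L(C\nu^*)+(\hat b-b)$. Here $Bw^*$ is a consensus vector and $\|C\nu^*\|_*\le R$. Lemma 2 with $H=C_\varepsilon^{-1}$ has $\Gamma\le2R$. Since $\eta n\sqrt\varepsilon=1$, it gives

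$$\|\tilde b-Bw^*\|_*\le10R\sqrt\varepsilon,\qquad\|\hat b-\tilde b-C\theta^*\|_*\le11R\sqrt\varepsilon. \tag{11}$$

*Stage 3.* Apply Lemma 4 with $t=\ell+\ln N$ to each of the $2N$ local problems. For a solver output $y$ and any $y'\in\mathbb R^q$,

$$\|A(y-y')\|_*+\sqrt\varepsilon\|y-y'\|\le J(y)+J(y')\lesssim J(y').$$

Take $y'=w_{\rm TD}$ when $A=B$, and $y'=\theta_i^*$ when $A=C$. Square, sum over the agents, and use (11). Since $\|y\|_{C_\varepsilon}=\|C_\varepsilon y\|_*\le\|Cy\|_*+\sqrt\varepsilon\|y\|$ for every $y$, we obtain

$$\|B(w(0)-w^*)\|_*+\sqrt\varepsilon\|w(0)-w^*\|\lesssim R\sqrt\varepsilon,\qquad\|u-\theta^*\|_{C_\varepsilon}\lesssim R\sqrt\varepsilon .$$

*Stage 4.* Lemma 3, with $H=B^TC_\varepsilon^{-1}B$ and with $H=I$, gives

$$\|B(\hat w-w^*)\|_*\lesssim R\sqrt\varepsilon,\qquad\|\hat w\|\lesssim R,\qquad\|L\hat w\|\lesssim R\varepsilon. \tag{12}$$

Lemma 2, with $H=C_\varepsilon$ and $u=L\nu^*+(u-\theta^*)$, has $\Gamma\lesssim R$. It gives

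$$\|\hat\nu\|_{C_\varepsilon}\lesssim R,\qquad\|L\hat\nu-\theta^*\|_{C_\varepsilon}\lesssim R\sqrt\varepsilon. \tag{13}$$

*Stage 5.* The vector $C_\varepsilon^{1/2}L(k)\hat\nu$ has norm $\lesssim R$. Lemma 1(b) and (13) therefore give

$$\|\hat\theta-\theta^*\|_{C_\varepsilon}\lesssim R\sqrt\varepsilon,\qquad\text{and so}\qquad\|\hat\theta\|\lesssim R. \tag{14}$$

Put $y:=B^T\hat\nu$. By (2) and (13), $\|y\|\lesssim R$. The stacked vector with blocks $\psi_i\phi_i^T\hat\nu_i$ has mean $y$. Its norm is at most $K\|\hat\nu\|\lesssim R/\sqrt\varepsilon$, and its second moment is at most $K^2\|\hat\nu\|_C^2\lesssim R^2$. Since $\ell/n\le\varepsilon$, Lemma 1(b) gives

$$\|\hat\mu-y\|\lesssim R\sqrt{\ell/n},\qquad\text{and so}\qquad\|\hat\mu\|\lesssim R. \tag{15}$$

*The constraint residual.* Because $B^T$ commutes with $L(k)$,

$$B^T\hat\theta-L\hat\mu=\frac1n\sum_k\big(L(k)-L\big)y+L(y-\hat\mu), \tag{16}$$

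where $k$ runs over the rounds of Stage 5. From $0\preceq L\preceq KI$ we have

$$L_\varepsilon^{-1/2}LL_\varepsilon^{-1/2}\preceq\frac{K}{\kappa+\varepsilon}I,\qquad LL_\varepsilon^{-1}L\preceq\frac{K^2}{\kappa+\varepsilon}I .$$

By (15) and (10), the last term of (16) has $L_\varepsilon^{-1}$-norm $\lesssim R\sqrt\varepsilon$.

For the first term, let $X:=L_\varepsilon^{-1/2}L(k)y$. Then $\|X\|\lesssim R/\sqrt\varepsilon$. Also, with the trace taken over $N\times N$ matrices,

$$\|X\|^2\le\|L_\varepsilon^{-1/2}L(k)^{1/2}\|^2\,\|y\|^2_{L(k)}\le K\|y\|^2\operatorname{tr}\big(L_\varepsilon^{-1}L(k)\big).$$

Since $\operatorname{tr}(L_\varepsilon^{-1}L)\le N/\kappa$, these two bounds give $\mathbb E\|X\|^2\lesssim R^2N_\varepsilon$. For a unit vector $e$, the Cauchy–Schwarz inequality for the form $L(k)$ gives

$$\mathbb E\langle e,X\rangle^2\le K\|y\|^2\,\|L_\varepsilon^{-1/2}e\|_L^2\lesssim R^2/(\kappa+\varepsilon).$$

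Lemma 1(b) and (10) now yield $\|B^T\hat\theta-L\hat\mu\|_{L_\varepsilon^{-1}}\lesssim R\sqrt\varepsilon$. Substituting this bound, (12) and (14) into (8) completes the proof. ∎

For $\kappa>0$, Proposition 1 with the LS solver gives a gap of order $1/T$. The errors of the individual variables decay at the fast rate for every $\kappa$.

**Proposition 2 (Finite-time convergence II).** In Proposition 1, replace (9) by $n\ge c(q_\varepsilon+\ln(N/\delta))/\varepsilon$. Then, with probability at least $1-\delta$,

$$\|\hat w\|_L^2+\|\hat\theta-\theta^*\|_C^2+\|B(\hat w-w^*)\|_*^2+\|L(\hat\mu-\mu^*)\|^2\lesssim R^2\varepsilon .$$

For on-policy data, on the same event,

$$\sum_{i=1}^N\|\Phi\hat w_i-\Phi w_{\rm TD}\|_D^2\lesssim R^2\varepsilon .$$

*Proof.* The bounds (12)–(15) used only the first quantity in (10). They control the first three terms directly. For the fourth, write $L(\hat\mu-\mu^*)=L(\hat\mu-y)+B^T(L\hat\nu-\theta^*)$ and use (2), (13) and (15).

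On-policy, put $e:=\hat w-w^*$. By (3),

$$\|e\|_{C_\varepsilon}^2\le Ke^T(B+\varepsilon I)e\le K\|e\|_{C_\varepsilon}\big(\|Be\|_*+\sqrt\varepsilon\|e\|\big).$$

Hence $\|e\|_C\lesssim R\sqrt\varepsilon$ by (12), which is the claim. ∎

**Remark 1.** DGTD does not satisfy Proposition 1. Take one agent, one state, $\gamma=1/2$, feature $\sqrt\lambda$ and reward $\sqrt\lambda/2$. Then $C=\lambda$, $B=b=\lambda/2$, $w^*=1$ and $R=1$. Run DGTD from $w=0$ with the steps $\alpha_0/\sqrt{k+1}$ of [1], on intervals $[-\rho,\rho]$ with $\rho\ge1$. In $T$ steps, $w$ moves by at most $\alpha_0\rho\lambda\sqrt T$. For $\lambda=1/(2\alpha_0\rho\sqrt T)\le1$, this gives $\hat w\le1/2$. Taking $\theta=1/4$ in (7) shows that the gap is at least $\lambda/32$, which is of order $T^{-1/2}$.

**Remark 2.** The constant in [1] bounds the stochastic gradients and the diameters of sets that contain a saddle-point. Our $R$ bounds $\nu^*$ in place of $\mu^*=B^T\nu^*$, which is a stronger requirement, and our sets must be larger by the factor $c'$. However, the radius prescribed for $\mu$ in [1, Lemma 2] is obtained by bounding $\|L^\dagger\|_\infty\|\theta^*\|_\infty$, and this product also bounds $\|\nu^*\|_\infty$. In both papers a poorly connected network is paid for through the radius.

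**Remark 3.** Markovian samples and graphs can be handled by thinning. Suppose the rounds form a Markov chain with mixing time $t_{\rm mix}$, whose stationary law is as in Section 2. Use one round in every $t_{\rm mix}\lceil\log_2(5n/\delta)\rceil$. The $5n$ retained rounds are within total variation distance $\delta$ of independent ones. Both propositions then hold with probability $1-2\delta$.

## 6 Lower bound

We now show that each term of (1) is necessary. Let $\mathcal C(N,q)$ be the class of on-policy instances with $N$ agents, $q$ features, $\gamma=1/2$ and nonnegative rewards that satisfy Assumptions 1–3 with $K=2$ and $R=1$.

**Proposition 3 (Minimax lower bound).** There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, $q\ge1$, $\kappa\in[0,1]$, $\varepsilon\le c_0$ and $\delta\le1/8$. Suppose an estimator sees all samples and graphs of $T$ rounds and satisfies $\mathbb P[G_1(\hat x,\hat w)\le\varepsilon]\ge1-\delta$ on every instance in $\mathcal C(N,q)$. Then $T\ge c_0\mathcal T(\varepsilon,\delta)$.

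*Proof.* We use families indexed by $\omega\in\{\pm1\}^m$, with $\omega_j:=0$ for $j>m$, and two standard facts [18, Chapter 2].

- Suppose that changing one sign of $\omega$ changes the law of the data by at most $1/2$ in Kullback–Leibler (KL) divergence. By Assouad's lemma and Pinsker's inequality, any estimator of $\omega$ makes at least $m/4$ errors in expectation for some $\omega$. It therefore makes at least $m/8$ errors with probability at least $1/7>\delta$.
- A test between two laws with both error probabilities at most $\delta$ requires KL divergence at least $\ln(1/(4\delta))$.

We bound KL divergences by $\chi^2$ divergences.

All instances have one action and states $(j,\pm)$ for $j\le q$, with features $\pm e_j$ and probabilities $d_j/2>0$. The next state is drawn independently from the same law. All agents see the same transition, and the graph is independent of the samples. The features have mean zero, so $B=C=\operatorname{diag}(d_j)$.

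*The term $q_\varepsilon/\varepsilon$.* Let $m:=\min\{q,\lfloor1/(64\varepsilon)\rfloor\}$ and $\Delta^2:=256\varepsilon\le1/4$. Choose $d_1=\dots=d_m=p\in[1/(2m),1/m]$. Fix any network that satisfies Assumption 1 and has one link per round. In state $(j,\pm)$ all agents receive the same reward, which is $N^{-1/2}$ with probability $(1\pm\Delta\omega_j)/2$ and zero otherwise. Then

$$x^*=0,\qquad\nu^*=0,\qquad w_{{\rm TD},j}=\frac{\Delta\omega_j}{2\sqrt N},\qquad\|w^*\|^2=\frac{m\Delta^2}4\le1 .$$

Estimate $\omega_j$ by the sign of $\sum_i\hat w_{i,j}$. In the gap take $w=w^*$ and $v=\mu=0$. Let $\theta$ agree with $w^*$ on the wrongly estimated coordinates and vanish elsewhere. By (7), each error contributes at least $p\Delta^2/8$. Thus $m/8$ errors force $G_1\ge\Delta^2/128>\varepsilon$.

Changing one sign costs at most $6\Delta^2/m$ in KL divergence per round. Hence $T>m/(12\Delta^2)$, which is of order $q_\varepsilon/\varepsilon$.

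*The other two terms.* Let $1\le m\le\min\{N-1,\,2^{-24}/\varepsilon\}$, and put

$$\Delta^2:=2^{22}\varepsilon\max\{\kappa,m\varepsilon\},\qquad\text{so that}\quad m\Delta^2\le1/4 .$$

Take $d_1\ge1/2$. Choose a positive probability vector $(p_j)_{j<N}$ with $p_1=\dots=p_m=p\in[1/(2m),1/m]$. Each round has at most one link, and it joins agents $j$ and $N$ with probability $p_j(1+\Delta\omega_j)/2$.

Agent $N$ receives reward $1/2$ in state $(1,+)$, agent $j<N$ receives $p_j/2$ in state $(1,-)$, and all other rewards are zero. Only the graphs depend on $\omega$. Only the first feature coordinate matters, and we identify each block with that coordinate.

Here $w^*=0$, $\theta_N^*=1/4$ and $\theta_j^*=-p_j/4$. The equation $L\nu=\theta^*$ has the solution

$$\nu_N=\frac12,\qquad\nu_j=\frac{\Delta\omega_j}{2+2\Delta\omega_j}.$$

Hence $\|\nu^*\|^2\le1/2$ and $\|x^*\|\le1$, and the instance lies in $\mathcal C(N,q)$.

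Put $y_j:=(\hat v+\hat\mu)_j-(\hat v+\hat\mu)_N$. For $j\le m$, block $j$ of $B^T\hat\theta-L(\hat v+\hat\mu)$ equals

$$h_j(\omega_j):=d_1\hat\theta_j-\tfrac p2(1+\Delta\omega_j)y_j .$$

Estimate $\omega_j$ by the sign that minimizes $|h_j|$. Since

$$(1+\Delta)h_j(-1)-(1-\Delta)h_j(1)=2\Delta d_1\hat\theta_j,$$

an error at $j$ implies $|h_j(\omega_j)|\ge\Delta|\hat\theta_j|/2$.

Suppose that $G_1\le\varepsilon$. Taking $x=x^*$ in the gap and using (7) shows that $\mathcal L(\hat x,w)-\mathcal L^*\le\varepsilon$ whenever $\|w\|\le1$. At $w=0$ this gives $\sum_{j\le m}(\hat\theta_j+p/4)^2\le4\varepsilon$. So at most $256\varepsilon/p^2\le m/16$ indices $j\le m$ have $|\hat\theta_j|<p/8$.

If there were at least $m/8$ errors, at least $m/16$ indices would have $|h_j(\omega_j)|\ge\Delta p/16$. Let $\tau:=\min\{m^{-1/2},\Delta/(16\kappa)\}$. Set $w_j:=\tau\operatorname{sign}h_j(\omega_j)$ at those indices and zero elsewhere. Then $\|w\|\le1$, and (7) gives

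$$\mathcal L(\hat x,w)-\mathcal L^*\ge\frac m{16}\Big(\frac{\tau\Delta p}{16}-\frac{\kappa\tau^2p}2\Big)\ge\frac{\tau\Delta}{1024}\ge2\varepsilon ,$$

which is a contradiction. Thus $G_1\le\varepsilon$ implies fewer than $m/8$ errors.

Changing one sign moves probability $p\Delta$ between a link of probability at least $p/4$ and the empty graph, which has probability at least $1/4$. This costs at most $8\Delta^2/m$ in KL divergence per round. Therefore

$$T>\frac m{16\Delta^2}=\frac{2^{-26}}\varepsilon\min\Big\{\frac m\kappa,\frac1\varepsilon\Big\}.$$

Since $\kappa\le1$, the largest admissible $m$ gives order $N_\varepsilon/\varepsilon$.

For $m=1$, the estimator identifies $\omega_1$ with probability at least $1-\delta$. So $8T\Delta^2\ge\ln(1/(4\delta))$, which gives order $\ln(1/\delta)/(\varepsilon(\kappa+\varepsilon))$. The largest of the three bounds is at least a third of their sum. ∎

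**Remark 4.** If $\kappa\le1$ and $\ln N\le1/\varepsilon$, then $\ln N\le N_\varepsilon$. Propositions 1 and 3 then show that the minimax number of rounds over $\mathcal C(N,q)$ is $\Theta(\mathcal T(\varepsilon,\delta))$. For fixed $\delta$, the order $\varepsilon^{-2}$ of [1] is optimal exactly when $q+N/\kappa$ is at least of order $1/\varepsilon$.

It is suggested in [1] that the $O(1/T)$ method of [3] could be applied to this saddle-point problem. For $\kappa=0$, no method attains that rate for the gap, even with two agents, one feature and all matrices well conditioned.

## 7 Conclusion

The saddle-point problem of distributed TD learning over a random network can be solved in $O((q+N/\kappa)/\varepsilon)$ rounds at fixed confidence, and (1) gives its minimax complexity. On-policy, this is attained up to a logarithm with the same order of memory and message size as DGTD. Two questions remain open. One is whether the off-policy bound can be attained with $O(q)$ memory. The other is whether a bound on $\mu^*$ can replace the bound on $\nu^*$ for on-policy data.

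## Appendix

Below, $\mathbb E_k$ denotes expectation given the rounds before round $k$.

### A Proof of Lemma 2

After multiplying all vectors by $H^{1/2}$ and subtracting $\eta kf_0$ from $z(k)$, we may assume that $H=I$ and $f_0=0$. The hypothesis on $n$ reads $\eta K\sqrt{n\ell}\le1$. In particular, $W(k):=I-\eta L(k)$ has norm at most one.

Put $\xi(k):=(L-L(k))\nu$. It has mean zero, and $\|\xi(k)\|\le K\|\nu\|$. By linearity, $z(k)=\nu+y(k)+y'(k)$, where

$$y(0)=-\nu,\quad y(k+1)=W(k)y(k)+\eta\xi(k),\qquad y'(0)=0,\quad y'(k+1)=W(k)y'(k)+\eta e .$$

Clearly $\|y'(k)\|\le\eta n\|e\|=\|e\|/\sqrt\varepsilon$.

Since $\eta L(k)\preceq I$, we have $\|W(k)y\|^2\le\|y\|^2-\eta^2\|L(k)y\|^2$ for every $y$. Combining this with $-2(L(k)y)^T\xi\le\|L(k)y\|^2+\|\xi\|^2$ gives

$$\|y(k+1)\|^2\le\|y(k)\|^2+2\eta\,y(k)^T\xi(k)+2\eta^2K^2\|\nu\|^2 .$$

The martingale differences $2\eta\,y(k)^T\xi(k)\,\mathbf 1\{\|y(k)\|\le4\|\nu\|\}$ are bounded by $8\eta K\|\nu\|^2$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-e^{-\ell}$, all their partial sums are at most $8\eta K\|\nu\|^2\sqrt{2n\ell}\le12\|\nu\|^2$. On this event, induction on $k$ shows that every indicator equals one and that $\|y(k)\|^2\le(1+12+2)\|\nu\|^2$. Hence $\|z(k)\|\le5\Gamma$ for all $k\le n$.

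Summing (4) gives

$$L\hat z-L\nu=e-\sqrt\varepsilon\,z(n)+\frac1n\sum_{k<n}\big(L-L(k)\big)z(k).$$

Insert the indicators $\mathbf 1\{\|z(k)\|\le5\Gamma\}$ in the sum, which changes nothing on the event above. By Lemma 1(a), with probability at least $1-2e^{-\ell}$, the last term then has norm at most

$$5K\Gamma\big(\sqrt{2\ell/n}+\ell/n\big)\le13\sqrt\varepsilon\,\Gamma .$$

The first two terms contribute at most $6\sqrt\varepsilon\,\Gamma$. ∎

### B Proof of Lemma 3

The matrix $I-L(k)/K$ has norm at most one, commutes with $H$, and fixes consensus vectors. This proves the first claim.

For the second, scale so that $\|w(0)\|=1$, and put $y(k):=L(k)w(k)/K$. Since $w(k)^Ty(k)\ge\|y(k)\|^2$, we have $\|w(k+1)\|^2\le\|w(k)\|^2-\|y(k)\|^2$. Therefore $\sum_k\|y(k)\|^2\le1$ on every sample path.

Let $S:=\sum_{k<n}\mathbb E_k\|y(k)\|^2$. The inequality $e^{-s}\le1-s/2$ on $[0,1]$ gives

$$\mathbb E_ke^{-\|y(k)\|^2}\le\exp\big(-\tfrac12\mathbb E_k\|y(k)\|^2\big).$$

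Hence $\mathbb E\exp\big(S/2-\sum_k\|y(k)\|^2\big)\le1$. By Markov's inequality, $S\le2(1+\ell)\le4\ell$ with probability at least $1-e^{-\ell}$.

Lemma 1(a), with $M=2$ and $V=4\ell$, now gives $\|\sum_k(y(k)-\mathbb E_ky(k))\|\le5\ell$ with probability at least $1-3e^{-\ell}$. Finally, $\sum_ky(k)=w(0)-w(n)$ has norm at most $2$, and $\sum_k\mathbb E_ky(k)=nL\hat w/K$. ∎

### C Proof of Lemma 4

*LS solver.* Apply Lemma 1(b) to $X=C_\varepsilon^{-1/2}\phi\chi^T$ with the Frobenius norm. We may take $M=K/\sqrt\varepsilon$ and $V=K^2q_\varepsilon$. For a matrix $U$ of Frobenius norm one,

$$\mathbb E\langle U,X\rangle^2\le K^2\,\mathbb E\|U^TC_\varepsilon^{-1/2}\phi\|^2\le K^2=:V_0 .$$

Thus, with probability at least $1-e^{-t}$,

$$\|C_\varepsilon^{-1/2}(\hat A-A)\|\le\tfrac12\sqrt\varepsilon,\qquad\|C_\varepsilon^{-1/2}(\hat C-C)\|\le\tfrac12\sqrt\varepsilon .$$

The first bound shows that $\|\hat Ax-g\|_*$ and $\|Ax-g\|_*$ differ by at most $\frac12\sqrt\varepsilon\|x\|$ for every $x$. Since $\|C_\varepsilon^{-1/2}\|\le\varepsilon^{-1/2}$, the second gives $\frac12C_\varepsilon\preceq\hat C+\varepsilon I\preceq\frac32C_\varepsilon$. So the square root of the solver's objective lies between two absolute constant multiples of $J(x)$, for all $x$. The claim follows.

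*TD solver.* Put $A_\varepsilon:=A+\varepsilon I$ and $x^\circ:=A_\varepsilon^{-1}g$. For both $A=B$ and $A=C$, (2) and (3) give

$$y^TA_\varepsilon y\ge\|y\|_{C_\varepsilon}^2/K\quad\text{for all }y,\qquad A_\varepsilon A_\varepsilon^T\preceq2K^2C_\varepsilon. \tag{17}$$

For any $x$, the first inequality with $y=x^\circ-x$ yields $\|x^\circ-x\|_{C_\varepsilon}\le K\|g-A_\varepsilon x\|_*\le KJ(x)$. Hence $\sqrt\varepsilon\|x^\circ\|\le(K+1)J(x)$. It therefore suffices to prove $J(\hat x)\lesssim\sqrt\varepsilon\|x^\circ\|$. The case $g=0$ is trivial, so we scale to $\|x^\circ\|=1$.

Put $F:=I-\alpha A_\varepsilon$ and $\zeta(k):=(A-\phi\chi^T)x(k)$. Then

$$x(k)=x^\circ-F^kx^\circ+\alpha\sum_{j<k}F^{k-1-j}\zeta(j). \tag{18}$$

The hypothesis on $n$ ensures that $2\alpha K^3\le1$. So (17) gives $FF^T\preceq I-(\alpha/K)C_\varepsilon$, and in particular $\|F\|^2\le1-\alpha\varepsilon/K$. By telescoping,

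$$\sum_{j\ge0}F^jC(F^j)^T\preceq\frac K\alpha\sum_{j\ge0}F^j(I-FF^T)(F^j)^T\preceq\frac K\alpha I .$$

The trace of the left side is thus at most $Kq/\alpha$. It is also at most $\sum_j\|F\|^{2j}\operatorname{tr}C\le K/(\alpha\varepsilon)$. Hence it is at most $Kq_\varepsilon/\alpha$.

Let $\zeta'(k):=\zeta(k)\mathbf 1\{\|x(k)\|\le3\}$. These are martingale differences with

$$\|\zeta'(k)\|\le6K,\qquad\mathbb E_k\,\zeta'(k)\zeta'(k)^T\preceq9K^2C .$$

Put $t':=t+\ln(2n+2)$ and apply Lemma 1(a) $n+1$ times. With probability at least $1-e^{-t}$, for all $k\le n$,

$$\Big\|\alpha\sum_{j<k}F^{k-1-j}\zeta'(j)\Big\|\le\sqrt{18K^3\alpha q_\varepsilon t'}+6K\alpha t'\le1,$$

and

$$\Big\|\frac1n\sum_{j<n}\zeta'(j)\Big\|_*\le\sqrt{\frac{18K^2q_\varepsilon t'}n}+\frac{6Kt'}{n\sqrt\varepsilon}\le\sqrt\varepsilon .$$

The last inequality in each line holds because $\alpha q_\varepsilon t'=q_\varepsilon t'/(n\varepsilon)$ is small by hypothesis.

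On this event, (18) and induction on $k$ give $\|x(k)\|\le3$ for all $k\le n$, so $\zeta'=\zeta$. Summing the recursion and using $\alpha n=1/\varepsilon$, we obtain

$$A\hat x-g=-\varepsilon\hat x-\varepsilon x(n)+\frac1n\sum_{j<n}\zeta(j).$$

Hence $\|A\hat x-g\|_*\le7\sqrt\varepsilon$ and $J(\hat x)\le10\sqrt\varepsilon$. ∎
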